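\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\ra{\rightarrow}
\def\lra{\leftrightarrow}
\def\cp{\preccurlyeq}
\def\m{\mathcal}
\def\res{\mathord{\upharpoonright}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\LLPO}{\mathsf{LLPO}}
\newcommand{\LPO}{\mathsf{LPO}}
\newcommand{\NEM}{\mathsf{NEM}}
\newcommand{\WEM}{\mathsf{WEM}}
\newcommand{\LIN}{\mathsf{LIN}}
\newcommand{\LL}[1]{\mathbf{L}(\mathrm{#1})}
\newcommand{\PP}[1]{\mathbf{P}(\mathrm{#1})}
\newcommand{\Ar}{\mathrm{Ar}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\MR}{\mathrm{MR}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Arithmetical Price of Constructive Counterfactuals}
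\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fernandes, Haeusler and Pereira recover Lewis's counterfactual logic V in intuitionistic PUC-Logic, without the classical absurd rule. We measure how much classical logic returns when Lewis's systems are added to Heyting arithmetic, with the laws of equality and induction extended to the new formulas. Under normality, the lesser limited principle of omniscience $\LLPO$ becomes provable. This bound is exact for Lewis's axioms for VN, VT and VW. We treat fifteen systems under two readings: Lewis's axioms, and all laws of the intuitionistic PUC models that use no label variables. In 26 of the 30 cases the arithmetical theorems are exactly those of $\HA$, $\HA+\LLPO$, $\HA+\LPO$, $\HA$ with Dummett's linearity scheme, or $\PA$. The other four cases give a single theory, strictly between excluded middle for negative formulas and weak excluded middle.
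\end{abstract}

\section*{Introduction}

Two outcomes are often compared before anyone knows which of them, if either, will occur. For example:
\begin{itemize}
\item[--] (Marta) I left the program running. If it ever stops, it prints $0$ or $1$.
\item[--] (Davi) Then printing $0$ is at least as possible as printing $1$, or the other way round.
\end{itemize}
Davi states an instance of CONNEX, the axiom by which Lewis \cite{Lewis} expresses that neighbourhoods are totally ordered. A constructive listener will ask him which alternative holds. If the program prints $1$, then printing $0$ is arithmetically impossible. So the first alternative excludes the output $1$, and the second excludes the output $0$. Davi claims that he can exclude one output of any program without waiting for it.

Fernandes, Haeusler and Pereira \cite{iPUC} remove the classical absurd rule from their PUC-Logic \cite{PUC} and then restore CONNEX by new rules. They conclude that Lewis's analysis admits a constructive treatment. Their setting is propositional. We determine how far the conclusion extends to arithmetic, where Davi's claim can be stated.

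\begin{definition}
Heyting arithmetic $\HA$ has symbols for all primitive recursive functions, and $\PA$ is its classical extension. A formula of this language is \emph{arithmetical}. It is $\Sigma_1$ if it is equivalent in $\HA$ to one of the form $\exists y\,(t=0)$, and \emph{negative} if it contains neither $\vee$ nor $\exists$. In the following arithmetical schemes, parameters are allowed, $\sigma$ and $\tau$ are $\Sigma_1$, and $\nu$ is negative:
\[
\begin{array}{c}
\LLPO:\ \neg(\sigma\wedge\tau)\ra\neg\sigma\vee\neg\tau \qquad \LPO:\ \sigma\vee\neg\sigma\\[3pt]
\NEM:\ \nu\vee\neg\nu \qquad \WEM:\ \neg\phi\vee\neg\neg\phi \qquad \LIN:\ (\phi\ra\psi)\vee(\psi\ra\phi).
\end{array}
\]
Whenever we enlarge the language, the axioms and rules of intuitionistic logic, the law $t=t'\ra(\phi(t)\ra\phi(t'))$ and induction apply to all formulas. We write $\Ar(\mathbf{T})$ for the set of arithmetical theorems of a theory $\mathbf{T}$.
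\end{definition}

This convention is the usual one in modal arithmetic \cite{Shapiro}. It expresses that a computation has the same result in every world. Our derivations are in Hilbert style, so rules apply to theorems.

\begin{definition}\label{defL}
Add a binary connective $\cp$, read ``is at least as possible as'', and write $O\phi$ for $\bot\cp\phi$, read ``$\phi$ is impossible''. The theory $\LL{V}$ extends $\HA$ by
\[
\begin{array}{llll}
\text{CP} & \text{from }\phi\ra\psi\text{ infer }\psi\cp\phi & \text{TRANS} & (\phi\cp\psi)\wedge(\psi\cp\chi)\ra(\phi\cp\chi)\\
\text{CONNEX} & (\phi\cp\psi)\vee(\psi\cp\phi) & \text{DIS} & (\phi\cp(\phi\vee\psi))\vee(\psi\cp(\phi\vee\psi)).
\end{array}
\]
The further axioms are
\[
\begin{array}{c}
\text{N}:\ \neg O\top\qquad \text{T}:\ O\phi\ra\neg\phi\qquad \text{W}:\ \phi\ra(\phi\cp\top)\qquad \text{C}:\ (\phi\cp\top)\ra\phi\\[3pt]
\text{U}:\ O\phi\ra O\neg O\phi,\quad \neg O\phi\ra OO\phi\\[3pt]
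\text{A}:\ (\phi\cp\psi)\ra O\neg(\phi\cp\psi),\quad \neg(\phi\cp\psi)\ra O(\phi\cp\psi).
\end{array}
\]
Adding N, T, W, C cumulatively gives VN, VT, VW, VC. Each of the five systems may also be extended by U or by A, which includes U. For each of these fifteen systems X, the resulting theory is $\LL{X}$.
\end{definition}

We avoid the classical form $O\neg\phi\ra\phi$ of T, which would give excluded middle at once. The second reading uses the language and models of \cite{iPUC}, without label variables.

\begin{definition}\label{defP}
The \emph{n-formulas} $\alpha$ are built by the connectives from atoms and from $\beta^{\circledast},\beta^{\circledcirc}$. The \emph{w-formulas} $\beta$ are built by the connectives from $\alpha^{\ast},\alpha^{\bullet}$. We count $\top$ and $\bot$ as connectives.

A \emph{model} is an intuitionistic Kripke model in which each world $w$ has a chain $\$(w)$ of non-empty sets of worlds, its \emph{neighbourhoods}, and $w\leq v$ implies $\$(w)=\$(v)$. A world satisfies $\beta^{\circledast}$ ($\beta^{\circledcirc}$) if all (some) of its neighbourhoods satisfy $\beta$. A neighbourhood satisfies $\alpha^{\ast}$ ($\alpha^{\bullet}$) if all (some) of its worlds satisfy $\alpha$. The connectives follow Kripke's clauses at worlds. At neighbourhoods they follow the classical clauses, to which those of \cite{iPUC} reduce in this language.

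The conditions corresponding to the axioms are, for all worlds $w,v$: (N) $\$(w)\neq\emptyset$; (T) $w\in\bigcup\$(w)$; (W) $w$ lies in every member of $\$(w)$; (C) $\{w\}\in\$(w)$; (U) $\bigcup\$(w)=\bigcup\$(v)$; (A) $\$(w)=\$(v)$. We put
\[
\Box\phi:=(\phi^{\ast})^{\circledast},\qquad \phi\cp\psi:=(\psi^{\bullet}\ra\phi^{\bullet})^{\circledast}.
\]
For arithmetic, the atoms are equations and the quantifiers apply to n-formulas. The theory $\PP{X}$ extends $\HA$ by necessitation, from $\phi$ infer $\Box\phi$, and by all substitution instances of the propositional n-formulas valid in the models that satisfy the conditions of X.
\end{definition}

Both families are defined directly, so our proofs do not depend on the soundness and completeness theorems of \cite{iPUC}. The rest of the paper proves the following.

\begin{theorem}\label{main}
The arithmetical theorems of $\LL{X}$ and $\PP{X}$ are given by the table
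\begin{center}\upshape
\begin{tabular}{|l|l|l|}
\hline
X & $\Ar(\LL{X})$ & $\Ar(\PP{X})$\\
\hline
V, VU, VA & $\HA$ & $\HA$\\
VN, VNU, VNA & $\HA+\LLPO$ & $\HA+\LLPO$\\
VT, VW & $\HA+\LLPO$ & $\HA+\LPO$\\
VTU, VTA, VWU, VWA & $\mathsf{G}$ & $\PA$\\
VC, VCU, VCA & $\HA+\LIN$ & $\PA$\\
\hline
\end{tabular}
\end{center}
where $\mathsf{G}$ is a single theory with $\HA+\NEM\subsetneq\mathsf{G}\subsetneq\HA+\WEM$.
\end{theorem}

Thus the only systems in the table that are conservative over $\HA$ are those that allow everything to be impossible.

Intuitionistic conditional logic has since been developed by Weiss \cite{Weiss}, Ciardelli and Liu \cite{CL}, Olkhovikov \cite{Olk}, Dalmonte and Girlando \cite{DG}, and Dufty and de Groot \cite{DdG}. These works study propositional systems. Litak and Visser \cite{LV} interpret strict implication inside $\HA$. We know of no earlier calculation of the arithmetical consequences of a counterfactual logic. The scale on which we measure them is studied by Akama, Berardi, Hayashi and Kohlenbach \cite{ABHK} and by Fujiwara and Kurahashi \cite{FK}. It is known that $\LLPO$ is the $\Sigma_1$ case of $\LIN$; see \cite{Forster}. We name the other borrowed tools where they are used.

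\section{Counterfactuals and Omniscience}

We call a formula $\phi$ \emph{decidable} in a theory if the theory proves $\phi\vee\neg\phi$.

\begin{lemma}\label{inclusion}
$\PP{X}$ contains $\LL{X}$ and proves $\Box(\phi\ra\psi)\wedge\Box\phi\ra\Box\psi$. Every formula $\beta^{\circledast}$ is decidable in $\PP{X}$.
\end{lemma}

\begin{proof}
The truth of $\beta^{\circledast}$ at $w$ depends only on $\$(w)$, so it is constant above $w$. Hence $\beta^{\circledast}\vee\neg\beta^{\circledast}$ is valid. The axiom for $\Box$ and the axioms of Definition~\ref{defL} other than T are then verified as in the classical case. For T, suppose that $w\models Op$ and $w\leq v$. Then $v\in\bigcup\$(v)=\bigcup\$(w)$, so $v\not\models p$. The rule CP follows by necessitation from the valid formula $\Box(p\ra q)\ra(q\cp p)$.
\end{proof}

\begin{lemma}\label{key}
If $\sigma$ is $\Sigma_1$ and $\HA\vdash\neg(\sigma\wedge\tau)$, then $\LL{V}\vdash\sigma\wedge(\tau\cp\sigma)\ra O\top$.
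\end{lemma}

\begin{proof}
Let $\sigma$ be equivalent to $\exists y\,(t=0)$, with $y$ not free in $\tau$. Then $\tau\ra t\neq0$ and $t=0\ra\sigma$ are theorems. By CP, $(t\neq0)\cp\tau$ and $\sigma\cp(t=0)$. So $\tau\cp\sigma$ implies $(t\neq0)\cp(t=0)$. If also $t=0$, the law of equality gives $(0\neq0)\cp(0=0)$. By CP and TRANS, $\bot\cp\top$.
\end{proof}

\begin{lemma}[Witness comparison]\label{rosser}
For $\Sigma_1$ formulas $\sigma,\tau$ there are $\Sigma_1$ formulas $\sigma',\tau'$ such that $\HA$ proves $\neg(\sigma'\wedge\tau')$, $\sigma\wedge\neg\tau\ra\sigma'$ and $\tau\wedge\neg\sigma\ra\tau'$. Consequently, $\HA+\LLPO$ proves $(\neg\tau\ra\neg\sigma)\vee(\neg\sigma\ra\neg\tau)$.
\end{lemma}

\begin{proof}
Following Rosser, let $\sigma'$ say that $\sigma$ has a witness $y$ and $\tau$ has no witness $z<y$. Let $\tau'$ say that $\tau$ has a witness $y$ and $\sigma$ has no witness $z\leq y$. The last assertion follows from $\neg\sigma'\vee\neg\tau'$.
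\end{proof}

\begin{theorem}\label{lower}
$\LL{VN}$ proves $\LLPO$, $\LL{VC}$ proves $\LIN$, and $\PP{VT}$ proves $\LPO$. Both $\PP{VC}$ and $\PP{VTU}$ contain $\PA$.
\end{theorem}

\begin{proof}
In $\LL{VN}$, apply CONNEX to the formulas $\sigma',\tau'$ of Lemma~\ref{rosser}. Lemma~\ref{key} and N give $\neg\sigma'\vee\neg\tau'$. If $\neg(\sigma\wedge\tau)$, then $\sigma\ra\sigma'$ and $\tau\ra\tau'$, so $\neg\sigma\vee\neg\tau$.

In $\LL{VC}$ we have $\phi\lra(\phi\cp\top)$. By TRANS, $\phi\cp\psi$ implies $\psi\ra\phi$, so CONNEX gives $\LIN$. In $\PP{VC}$ the same equivalence makes every $\phi$ decidable, by Lemma~\ref{inclusion}.

In $\PP{VT}$ we have $\Box\phi\ra\phi$. From $\Box(t=t)$ and the law of equality we get $t=t'\ra\Box(t=t')$. Call $\phi$ \emph{rigid} if $\phi\ra\Box\phi$ is a theorem. The rigid formulas include $\top$, $\bot$ and the equations. They are closed under $\wedge$, $\vee$, $\exists$ and provable equivalence. A rigid $\phi$ is equivalent to $\Box\phi$, so it is decidable. This gives $\LPO$.

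In $\PP{VTU}$ we also have $\neg\Box\phi\ra\Box\neg\Box\phi$, since $\Box p$ has the same value at all worlds of a model satisfying U. So negations of rigid formulas are rigid. For rigid $\phi$ and $\psi$, decidability gives $(\phi\ra\psi)\lra\neg\phi\vee\psi$ and $\forall x\,\phi\lra\neg\exists x\,\neg\phi$. Hence every arithmetical formula is rigid, and therefore decidable.
\end{proof}

\begin{corollary}\label{church}
(a) No consistent, recursively enumerable extension of $\LL{VN}$ has the disjunction property. (b) With Church's thesis for all formulas of its language, $\LL{V}$ proves $O\phi$ for every $\phi$.
\end{corollary}

\begin{proof}
Let $\sigma(x)$ say that program $x$ on input $x$ halts with output $0$, and let $\tau(x)$ say that it halts with another output.

(a) The extension proves $\neg\sigma(n)\vee\neg\tau(n)$ for each $n$. Let program $e$, on input $n$, search for a proof of a disjunct, and output $0$ for the first and $1$ for the second. Under the disjunction property it halts on input $e$. The theory then refutes a true $\Sigma_1$ sentence, so it is inconsistent.

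(b) Church's thesis says that if $\forall x\exists y\,\psi$, then some program computes such a $y$ from $x$. By CONNEX it gives a total program $e$ whose output on $x$ is $0$ only if $\tau(x)\cp\sigma(x)$, and nonzero only if $\sigma(x)\cp\tau(x)$. Take $x=e$. In either case Lemma~\ref{key} gives $O\top$, and $\top\cp\phi$ holds by CP.
\end{proof}

A counterfactual with an impossible antecedent is vacuously true for Lewis. So, by (b), Church's thesis makes every counterfactual vacuous.

\section{Conservativity}

A \emph{translation} is a map on formulas that fixes equations, commutes with connectives, quantifiers and substitution of terms, and adds no free variables. It fixes the arithmetical formulas and preserves the axioms and rules of logic, equality and induction. So only the additional axioms and rules need checking.

\begin{lemma}\label{easy}
$\Ar(\LL{VCA})\subseteq\HA+\LIN$, $\Ar(\LL{VWA})\subseteq\HA+\WEM$ and $\Ar(\PP{VA})\subseteq\HA$. If $\PP{X}\vdash\phi$, then $\PA\vdash\phi^{e}$, where $e$ erases all labels.
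\end{lemma}

\begin{proof}
For the first claim, translate $\phi\cp\psi$ as $\psi\ra\phi$. For the second, translate it as $\neg\phi\ra\neg\psi$. In both cases $O$ becomes equivalent to negation. CONNEX and DIS follow from the scheme in question, and the remaining axioms and the rule are intuitionistically correct.

For the third claim, translate $\beta^{\circledast}$ as $\top$ and $\beta^{\circledcirc}$ as $\bot$. Any Kripke model satisfies A if we put $\$(w)=\emptyset$, so valid formulas become intuitionistic tautologies. Conclusions of necessitation become $\top$.

Finally, a model with one world $w$ and $\$(w)=\{\{w\}\}$ satisfies all the conditions. So erasure turns valid formulas into classical tautologies, and it makes necessitation trivial.
\end{proof}

For VW we would like to read necessity as a $\Sigma_1$ predicate, because $\LLPO$ can compare such predicates. There is a circle to be broken. To prove that what is necessary is true, we need the truth of the premises of necessitation. But these premises were derived using the assumption that what is necessary is true. We break the circle by a double induction. Recursively enumerable readings of a factive modality were constructed by Carlson \cite{Carlson} in a consistency proof for epistemic arithmetic. We do not need his axiom $\Box\phi\ra\Box\Box\phi$, but our reading must be verified inside a given intuitionistic theory.

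\begin{definition}
An occurrence of a term in $\phi$ is \emph{free} if none of its variables is bound there. Replace the maximal free occurrences, from left to right, by reserved variables $v_1,\dots,v_k$. The result $s$ is the \emph{shape} of $\phi$. Thus $\phi=s(\vec t\,)$ for a unique tuple $\vec t$, and substitution of terms does not change the shape.

In the language of $\HA$ with a primitive operator $\Box$, an \emph{interpretation} $I$ assigns an arithmetical formula $I_s(\vec v)$ to each shape $s$. It is $\Sigma_1$ if every $I_s$ is. It determines a translation $\phi\mapsto\phi^I$ by $(\Box s(\vec t\,))^I:=I_s(\vec t\,)$.
\end{definition}

\begin{lemma}\label{sigma}
Let $B$ extend $\HA$ by arithmetical axioms. Let $E$ be a set of formulas with $\Box$ such that $B\vdash\epsilon^I$ for every $\epsilon\in E$ and every $\Sigma_1$ interpretation $I$. Add to $B$ the axioms in $E$, the schemes
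\[
\mathrm{K}:\ \Box(\phi\ra\psi)\wedge\Box\phi\ra\Box\psi,\qquad \Box\phi\ra\phi,
\]
and necessitation for all theorems. The resulting theory is conservative over $B$.
\end{lemma}

\begin{proof}
Fix a derivation of an arithmetical formula. Let $\Box\theta_1,\dots,\Box\theta_m$ be the conclusions of necessitation, in order of appearance. Let $\m{S}$ be the finite set of shapes of those $\phi$ for which $\Box\phi$ occurs in the derivation, possibly as a subformula. If $\Box\psi$ occurs in a member of $\m{S}$, then the shape of $\psi$ is in $\m{S}$. We consider interpretations only on $\m{S}$. We write $I\subseteq J$ if $B\vdash I_s\ra J_s$ for all $s\in\m{S}$, and $I\equiv J$ if both inclusions hold.

Call $I$ \emph{$j$-closed} if $B$ proves the $I$-translations of $\Box\theta_1,\dots,\Box\theta_j$ and of all the instances of K in the derivation. These are finitely many Horn clauses in the predicates $I_s$. So every $\Sigma_1$ interpretation $I$ has a least $j$-closed extension $\Cl_j(I)$, which is again $\Sigma_1$. Explicitly, $\Cl_j(I)_s(\vec v)$ says that $(s,\vec v)$ ends a finite sequence of pairs, each of which either comes with a witness for $I$ or follows from earlier pairs by a numerical instance of a clause. By induction along such sequences, $\Cl_j(I)\subseteq J$ for every $j$-closed $J\supseteq I$, whether or not $J$ is $\Sigma_1$.

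Define an interpretation $\Tr(I)$ by $\Tr(I)_s:=s^I$, so that $(\Box\phi)^{\Tr(I)}=\phi^I$. Call $I$ \emph{sound} if $I\subseteq\Tr(I)$. Let $I\res d$ agree with $I$ on shapes of modal depth less than $d$, and be $\bot$ on the others. We use three facts.
\begin{enumerate}
\item $\Tr(I)$ is always $0$-closed, since K translates to an instance of modus ponens.
\item If $I\res d\equiv J\res d$, then $\Tr(I)\res(d+1)\equiv\Tr(J)\res(d+1)$. Indeed, in a shape of depth at most $d$, the argument of each $\Box$ has depth less than $d$.
\item If $I$ is $\Sigma_1$, sound and $j$-closed, then $B$ proves the $I$-translation of every line before the $(j+1)$-st application of necessitation, and of every line if $j=m$. Here soundness handles $\Box\phi\ra\phi$, and the hypothesis of the lemma handles $E$. For $j<m$ these lines include $\theta_1,\dots,\theta_{j+1}$, so $\Tr(I)$ is $(j+1)$-closed.
\end{enumerate}

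\noindent\emph{Claim.} For all $j\leq m$, all $d$ and all $\Sigma_1$ interpretations $I$: if $I\equiv\Cl_j(I\res d)$ and $I\res d\subseteq\Tr(I)$, then $I$ is sound.

\smallskip
\noindent(Base) For $j=0$, use fact 1 and the minimality of $\Cl_0(I\res d)$.

\smallskip
\noindent(Induction) Assume the claim for $j<m$, and let $I,d$ satisfy its hypotheses for $j+1$. Put $J=\Cl_j(I\res d)$. Then $I\res d\subseteq J\subseteq I$, so $J\res d\equiv I\res d$. By fact 2, $J$ and $d$ satisfy the hypotheses for $j$. Hence $J$ is sound. By fact 3, $\Tr(J)$ is $(j+1)$-closed. It contains $I\res d$, so it contains $I$. By fact 2 again,
\[
I\res(d+1)\subseteq\Tr(J)\res(d+1)\subseteq\Tr(I).
\]
Also $I\equiv\Cl_{j+1}(I\res(d+1))$, because $I\res d\subseteq I\res(d+1)\subseteq I$. So $I$ satisfies the hypotheses for $j+1$ with $d+1$ in place of $d$. We repeat the argument until $d$ exceeds every depth in $\m{S}$. At that point $I\subseteq\Tr(I)$, which proves the claim.

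\smallskip
Apply the claim with $j=m$ and $d=0$ to the least $m$-closed interpretation. By fact 3, $B$ proves the translation of the last line, which is that line itself.
\end{proof}

Write $\Diamond$ for $\neg\Box\neg$. We map PUC formulas to formulas with $\Box$ by the translation
\[
(\alpha^{\ast})^{\circ}=\Box\alpha^{\circ},\qquad(\alpha^{\bullet})^{\circ}=\Diamond\alpha^{\circ},\qquad(\beta^{\circledast})^{\circ}=(\beta^{\circledcirc})^{\circ}=\beta^{\circ}.
\]

\begin{lemma}\label{canonical}
If a propositional n-formula $\alpha$ is valid in the models for \textup{VW}, then $\alpha^{\circ}$ is derivable in intuitionistic propositional logic with \textup{K}, $\Box\phi\ra\phi$, $\Box\phi\vee\neg\Box\phi$ and necessitation.
\end{lemma}

\begin{proof}
Take as worlds the consistent prime theories of this logic, ordered by inclusion, with the canonical valuation. Let $N_w$ be the set of worlds that contain $\{\phi\mid\Box\phi\in w\}$, and put $\$(w)=\{N_w\}$. Then $w\in N_w$. If $w\subseteq v$, decidability shows that $w$ and $v$ contain the same boxed formulas, so $\$(w)=\$(v)$. We have a model for VW.

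We show by simultaneous induction that $w\models\alpha$ iff $\alpha^{\circ}\in w$, and that $N_w\models\beta$ iff $\beta^{\circ}\in w$. The connectives on n-formulas are treated as usual. The formulas $\beta^{\circ}$ are decidable, so their membership in $w$ obeys the classical clauses. The labels $\circledast,\circledcirc$ are immediate. For $\ast$, if $\Box\phi\notin w$, then $\{\psi\mid\Box\psi\in w\}$ is a theory omitting $\phi$, and it extends to a prime theory omitting $\phi$. For $\bullet$, we have $\Diamond\phi\in w$ iff $\Box\neg\phi\notin w$, iff some member of $N_w$ omits $\neg\phi$. Since $N_w$ is upward closed, this holds iff some member of $N_w$ contains $\phi$.

So, if $\alpha$ is valid, $\alpha^{\circ}$ lies in every prime theory and is derivable.
\end{proof}

\begin{theorem}\label{weak}
$\Ar(\LL{VW})\subseteq\HA+\LLPO$ and $\Ar(\PP{VW})\subseteq\HA+\LPO$.
\end{theorem}

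\begin{proof}
First take $B=\HA+\LLPO$, and let $E$ consist of all formulas $(\Diamond\phi\ra\Diamond\psi)\vee(\Diamond\psi\ra\Diamond\phi)$. By Lemma~\ref{rosser}, Lemma~\ref{sigma} applies. Translate $\phi\cp\psi$ as $\Diamond\psi\ra\Diamond\phi$. Then CP holds because $\Diamond$ is monotone, TRANS is immediate, and CONNEX is in $E$. The axioms N, T and W follow from $\neg\Diamond\bot$ and $\phi\ra\Diamond\phi$. For DIS, by $E$ and symmetry we may assume $\Diamond\psi\ra\Diamond\phi$. Suppose $\Diamond(\phi\vee\psi)$ and $\Box\neg\phi$. Then $\Box\neg\psi$ would give $\Box\neg(\phi\vee\psi)$. So $\Diamond\psi$, hence $\Diamond\phi$, a contradiction. This proves $\Diamond(\phi\vee\psi)\ra\Diamond\phi$.

Next take $B=\HA+\LPO$, and let $E$ consist of all formulas $\Box\phi\vee\neg\Box\phi$. Lemma~\ref{sigma} applies again. The translation $\circ$ preserves necessitation, and by Lemma~\ref{canonical} it sends the axioms of $\PP{VW}$ to theorems.
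\end{proof}

For VNA we adjoin a single classical world, given by a path through a binary tree. Ishihara \cite{Ishihara} obtained such paths from $\LLPO$ with the help of choice. We eliminate the choice by the forcing that Beeson \cite{Beeson} used for Goodman's theorem, in the form of \cite[Proposition 2.5]{BS}.

\begin{lemma}\label{path}
Let $\m{T}$ be a primitive recursive set of binary strings. Suppose $\HA$ proves that $\m{T}$ is closed under initial segments and has strings of every length. Extend $\HA$ by a unary predicate $Z$ and the axiom
\[
\forall n\,\exists u\in\m{T}\,\bigl(|u|=n\wedge\forall i<n\,(Z(i)\lra u_i=1)\bigr).
\]
Every arithmetical theorem of this extension is provable in $\HA+\LLPO$.
\end{lemma}

\begin{proof}
We work in $\HA+\LLPO$. Say that $u$ \emph{dies} if, for some $l\geq|u|$, it has no extension of length $l$ in $\m{T}$. This is $\Sigma_1$. A \emph{condition} is a string that does not die. The empty string is a condition. If $u0$ and $u1$ both die, so does $u$. Hence, by $\LLPO$, if $u$ is a condition, so is $u0$ or $u1$. By induction, every condition extends to conditions of all greater lengths.

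Let $p,q,r$ range over conditions, and abbreviate $\forall q\supseteq p\,\exists r\supseteq q$ by $\mathsf{D}_p r$. Forcing leaves equations, $\top$ and $\bot$ unchanged and commutes with $\wedge$ and $\forall$. The other clauses are
\[
\begin{array}{ll}
p\Vdash Z(t):=\mathsf{D}_p r\,(t<|r|\wedge r_t=1), & p\Vdash\phi\ra\psi:=\forall q\supseteq p\,(q\Vdash\phi\ra q\Vdash\psi),\\[2pt]
p\Vdash\phi\vee\psi:=\mathsf{D}_p r\,(r\Vdash\phi\vee r\Vdash\psi),\quad & p\Vdash\exists x\,\phi:=\mathsf{D}_p r\,\exists x\,(r\Vdash\phi).
\end{array}
\]
By induction on $\phi$, forcing is preserved by extension, $\mathsf{D}_p r\,(r\Vdash\phi)$ implies $p\Vdash\phi$, and $(p\Vdash\phi)\lra\phi$ for arithmetical $\phi$. The first two properties give soundness for intuitionistic logic, as usual. Induction for $\phi$ is forced by induction on the formula $p\Vdash\phi(x)$.

For the new axiom, given $n$ and a condition $q$, take a condition $r\supseteq q$ with $|r|\geq n$. Its initial segment $u$ of length $n$ lies in $\m{T}$. For $i<n$, a condition extending $r$ forces $Z(i)$ iff $u_i=1$. So $r$ forces the required statement about $u$. Thus every theorem of the extension is forced by the empty string, and the arithmetical ones hold.
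\end{proof}

\begin{theorem}\label{absolute}
$\Ar(\PP{VNA})\subseteq\HA+\LLPO$.
\end{theorem}

\begin{proof}
Fix a derivation, and let $\theta_1,\dots,\theta_m$ be its premises of necessitation. By Lemma~\ref{easy}, $\PA\vdash\theta_i^{e}$. For arithmetical $\chi$, define $[\chi]$ by letting the brackets commute with the connectives and putting
\[
[s(\vec t\,)]:=Z(\langle\ulcorner s\urcorner,\vec t\,\rangle)
\]
when the shape $s$ is an equation or begins with a quantifier.

Let $\m{T}$ consist of the strings $u$ with the following property: for all $i$ and all $\vec n<|u|$, if every argument of $Z$ in $[\theta_i^{e}](\vec n)$ is less than $|u|$, then that formula is true when $Z(k)$ is read as $u_k=1$. This set is primitive recursive and closed under initial segments. $\PA$ proves that it has strings of every length: for the finitely many shapes $s$ involved, let bit $\langle\ulcorner s\urcorner,\vec n\rangle$ be the truth value of $s(\vec n)$. Since $\PA$ and $\HA$ prove the same $\Pi_2$ sentences \cite{TvD}, $\HA$ proves this too. In the theory of Lemma~\ref{path}, every $[\chi]$ is decidable and every $[\theta_i^{e}]$ is provable.

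We translate into that theory by $(\beta^{\circledast})^{\flat}=(\beta^{\circledcirc})^{\flat}:=[\beta^{e}]$. The conclusions of necessitation become the theorems $[\theta_i^{e}]$. It remains to treat an instance $\alpha(\vec\phi\,)$ of a valid formula $\alpha(\vec p\,)$. Obtain $\alpha'(\vec p,\vec q\,)$ by replacing each outermost $\beta^{\circledast}$ or $\beta^{\circledcirc}$ in $\alpha$ with $\beta^{e}(\vec q\,)$, where the $q_i$ are new atoms standing in for the $p_i$. Then $\alpha(\vec\phi\,)^{\flat}$ results from $\alpha'$ by substituting $\phi_i^{\flat}$ for $p_i$ and $[\phi_i^{e}]$ for $q_i$. The latter formulas are decidable. So it suffices to show that $\alpha'(\vec p,\vec a)$ is an intuitionistic tautology for every tuple $\vec a$ of constants $\top,\bot$.

Given a Kripke model, add an isolated world $c$ at which $\vec p$ has the values $\vec a$, and put $\$(w)=\{\{c\}\}$ for all $w$. This model satisfies N and A, so $\alpha$ holds in it. At $c$, every n-formula is equivalent to its erasure. Therefore $\alpha$ is equivalent to $\alpha'(\vec p,\vec a)$ at each of the original worlds.
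\end{proof}

\section{Uniform Counterfactuals}

We now study $\mathsf{G}:=\Ar(\LL{VTU})$. The derivation of the Barcan formula below follows Prior's for S5 \cite{Prior}.

\begin{lemma}\label{Ofacts}
In $\LL{VTU}$:
\begin{enumerate}
\item[(a)] if $\phi\ra\neg\neg(\psi\vee\chi)$ is a theorem, so is $O\psi\wedge O\chi\ra O\phi$;
\item[(b)] $\forall x\,O\phi\ra O\exists x\,\phi$ is a theorem;
\item[(c)] $O\phi$ is decidable.
\end{enumerate}
\end{lemma}

\begin{proof}
By CP and TRANS, $O$ reverses provable implications. By DIS, $O\psi\wedge O\chi\ra O(\psi\vee\chi)$. By T and U, $\neg O\phi\lra OO\phi$, and so $\neg\neg\phi\ra OO\phi$. This yields a rule of \emph{symmetry}: from $\phi\ra O\psi$ we infer $OO\psi\ra O\phi$, and hence $\psi\ra O\phi$.

(a) Symmetry applied to $\neg\neg\phi\ra OO\phi$ gives $O\phi\ra O\neg\neg\phi$ for every $\phi$. Use this for $\psi\vee\chi$.

(b) Put $\delta=\forall x\,O\phi$. From $\delta\ra O\phi$ we get $\phi\ra O\delta$, then $\exists x\,\phi\ra O\delta$, and then $\delta\ra O\exists x\,\phi$.

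(c) CONNEX for $\phi$ and $O\phi$ gives $(O\phi\ra OO\phi)\vee(OO\phi\ra O\phi)$, hence $\neg O\phi\vee\neg\neg O\phi$. Moreover $\phi$ implies $OO\phi$, which implies $O\neg\neg O\phi$. By symmetry, $\neg\neg O\phi\ra O\phi$.
\end{proof}

For a sentence $H$, let $S_H(\phi)$ be $O(H\wedge\phi)\vee O(H\wedge\neg\phi)$, read ``$H$ settles $\phi$''. By T, $H\wedge S_H(\phi)$ implies $\neg\phi\vee\neg\neg\phi$. If $H\ra(\phi\lra\psi)$ is a theorem, so is $S_H(\phi)\lra S_H(\psi)$.

\begin{lemma}\label{settle}
$\LL{VTU}$ proves $S_H(\phi)$ when $\phi$ is $\top$, $\bot$, an equation, or of the form $O\psi$. It proves $S_H(\phi)\wedge S_H(\psi)\ra S_H(\phi\star\psi)$ for $\star\in\{\wedge,\vee,\ra\}$, and $\forall x\,S_H(\phi)\ra S_H(\exists x\,\phi)$.
\end{lemma}

\begin{proof}
The cases $\top$ and $\bot$ follow from $O\bot$. The law of equality gives $t=t'\ra O(t\neq t')$. Since $t\neq t'$ is equivalent to an equation, also $t\neq t'\ra O(t=t')$. For $O\psi$, use U and Lemma~\ref{Ofacts}(c).

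For a connective there are four cases, one for each line of its truth table. In each we apply Lemma~\ref{Ofacts}(a) to a classical tautology, which is provable in the required form by Glivenko's theorem.

Finally, assume $\forall x\,S_H(\phi)$. By Lemma~\ref{Ofacts}(c) we may assume $\neg O(H\wedge\neg\exists x\,\phi)$. Then for every $x$ we have $\neg O(H\wedge\neg\phi)$, and so $O(H\wedge\phi)$. Lemma~\ref{Ofacts}(b) gives $O(H\wedge\exists x\,\phi)$.
\end{proof}

Induction on $S_H$ carries excluded middle beyond the negative formulas. Fix a negative formula $\mathrm{Jump}(Y,x)$, with a predicate letter $Y$, which says in the standard model that $x$ belongs to the Turing jump of $Y$. For a negated arithmetical formula $\xi(n,x)$ with no other free variables, put
\[
H_\xi:=\forall x\,\neg\xi(0,x)\wedge\forall n\forall x\,\bigl(\xi(n+1,x)\lra\mathrm{Jump}(\xi(n,\cdot),x)\bigr).
\]

\begin{lemma}\label{G}
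$\mathsf{G}$ contains $\NEM$ and every sentence $H_\xi\ra\forall n\forall x\,(\xi\vee\neg\xi)$. Moreover, $\Ar(\LL{VWA})=\mathsf{G}$.
\end{lemma}

\begin{proof}
If $\neg\neg\phi\ra\phi$ is a theorem, then $\forall x\,\phi$ is equivalent to $\neg\exists x\,\neg\phi$. So Lemma~\ref{settle} gives $S_\top(\nu)$ for every negative $\nu$, and $\NEM$ follows.

Take $H=H_\xi$. The same argument shows that $\forall x\,S_H(\xi(n,x))$ implies $\forall x\,S_H(\mathrm{Jump}(\xi(n,\cdot),x))$, and hence $\forall x\,S_H(\xi(n+1,x))$. Also $S_H(\xi(0,x))$ holds. By induction inside the theory, $\forall n\forall x\,S_H(\xi(n,x))$. Since $\xi$ is a negation, this gives the second assertion.

For the last one, translate $\LL{VWA}$ into $\LL{VTU}$ by reading $\phi\cp\psi$ as $O\phi\ra O\psi$. This leaves $O$ unchanged up to equivalence. CP, TRANS, CONNEX and DIS follow from Lemma~\ref{Ofacts}(a) and (c), and N, T and W follow from T. If $\mu$ is $O\phi\ra O\psi$, Lemma~\ref{settle} gives $O\mu\vee O\neg\mu$. With T we obtain $\mu\ra O\neg\mu$ and $\neg\mu\ra O\mu$, which is A.
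\end{proof}

To separate $\mathsf{G}$ from its two bounds we combine modified realizability with majorization, an idea of Kohlenbach \cite{Kohlenbach} that is also used in \cite{ABHK}. Let $F$ be a set of number-theoretic functions. Let $\m{M}(F)$ consist of the functionals denoted by closed terms of G\"odel's system of primitive recursive functionals, with constants for the members of $F$. Let $\MR(F)$ be the set of sentences, in the language of $\HA$ with symbols for $F$, that are modified realizable in $\m{M}(F)$. Call a formula \emph{plain} if it is built by $\wedge,\ra,\forall$ from equations, $\top$, $\bot$ and negated formulas. We use the following standard facts \cite[\S3.4 and Howard's appendix]{Troelstra}.
\begin{enumerate}
\item[(R1)] $\MR(F)$ is a consistent theory containing $\HA$. It contains a disjunct of each of its disjunctions, and it contains $\neg\phi$ iff it omits $\phi$.
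\item[(R2)] A realizable plain sentence is realized by every object of the appropriate type. Hence, on plain sentences, membership in $\MR(F)$ obeys the classical truth conditions for $\wedge$, $\ra$ and $\forall$. In particular, a negative sentence is in $\MR(F)$ iff it is true.
\item[(R3)] For plain $\chi$, the sentence $\forall\vec x\,\exists y\,\chi$ is in $\MR(F)$ iff some $f\in\m{M}(F)$ has $\chi(\vec n,f(\vec n))\in\MR(F)$ for all $\vec n$. Likewise, $\forall\vec x\,(\chi\vee\neg\chi)$ is in $\MR(F)$ iff the characteristic function of $\{\vec n\mid\chi(\vec n)\in\MR(F)\}$ is in $\m{M}(F)$.
\item[(R4)] Every number-theoretic function in $\m{M}(F)$ is recursive in finitely many members of $F$. It is also bounded pointwise by a function recursive in finitely many members of $F$ that are not $0$-$1$-valued. The latter is Howard's majorization theorem, with the constant $1$ as majorant of each $0$-$1$-valued function.
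\end{enumerate}

\begin{lemma}\label{independent}
There are functions $g_0,g_1,\dots$, uniformly recursive in $\emptyset'$, and an arithmetical formula $\Theta(k)$, true for all $k$, with the following property. If $F$ consists of $0$-$1$-valued functions and some of the $g_l$, then $\Theta(k)\in\MR(F)$ iff $g_k\in F$.
\end{lemma}

\begin{proof}
We use the finite extension method of Kleene and Post. At stage $\langle k,e\rangle$, choose $y$ such that $g_k(y)$ is not yet defined. Ask $\emptyset'$ whether some finite extension of the other functions makes oracle program $e$ halt on $y$, with those functions as its oracle. If so, adopt such an extension and make $g_k(y)$ greater than the output. In either case, set the first undefined value of the family to $0$. In the end, no $g_k$ is bounded pointwise by a function recursive in the others.

Let $\gamma(k,y,z)$ be a negative formula defining $g_k(y)=z$, and put $\Theta(k):=\forall y\,\exists z\,\gamma$. By (R2) and (R3), $\Theta(k)\in\MR(F)$ iff $g_k\in\m{M}(F)$. By (R4), this holds iff $g_k\in F$.
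\end{proof}

\begin{theorem}\label{between}
$\HA+\NEM\subsetneq\mathsf{G}\subsetneq\HA+\WEM$.
\end{theorem}

\begin{proof}
The inclusions follow from Lemmas~\ref{G} and~\ref{easy}.

\smallskip
\noindent\emph{The first inclusion is strict.} Let $F$ consist of the arithmetically definable $0$-$1$-valued functions and of those $g_{\langle n,x\rangle}$ for which $x\in\emptyset^{(n)}$. By (R2) and (R3), $\MR(F)$ contains $\NEM$. Put $\xi(n,x):=\neg\neg\Theta(\langle n,x\rangle)$. By Lemma~\ref{independent}, $\xi(n,x)\in\MR(F)$ iff $x\in\emptyset^{(n)}$. The sentence $H_\xi$ is plain, so it is in $\MR(F)$ by (R2). By (R4), every function in $\m{M}(F)$ is arithmetically definable, whereas $\{(n,x)\mid x\in\emptyset^{(n)}\}$ is not. By (R3), $\MR(F)$ omits $\forall n\forall x\,(\xi\vee\neg\xi)$. So $\HA+\NEM$ does not prove the corresponding sentence of Lemma~\ref{G}.

\smallskip
\noindent\emph{The second inclusion is strict.} Let $F$ consist of all $0$-$1$-valued functions. In the language with symbols for $F$, let $\Gamma_1=\MR(F)$ and let $\Gamma_2$ be the set of true sentences. Then $\neg\Theta(0)\in\Gamma_1$ and $\Theta(0)\in\Gamma_2$. Let $\Gamma_0$ be $\HA$ in this language together with all sentences of the form $\forall\vec x\,\neg\chi$ that lie in $\Gamma_1\cap\Gamma_2$. The sentences provable in $\Gamma_0$ lie in $\Gamma_1\cap\Gamma_2$. By (R2), $\Gamma_0$ proves every quantifier-free formula that is true for all values of its variables.

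An extension of $\HA$ by Harrop sentences, such as $\forall\vec x\,\neg\chi$, has the disjunction property \cite[\S3.5]{TvD}. The proof by Aczel's slash applies to $\Gamma_0$, since every closed term is provably equal to a numeral. Hence $\Gamma_0$ does not prove $\neg\Theta(0)\vee\neg\neg\Theta(0)$. It remains to translate $\LL{VWA}$ into $\Gamma_0$.

We define a translation $\sharp$ by recursion on the nesting depth of $\cp$. For a shape $s$, let $f_s\in F$ be the characteristic function of $\{\vec n\mid s^{\sharp}(\vec n)\in\Gamma_1\cup\Gamma_2\}$. For $\phi=s(\vec t\,)$, let $\pi_\phi$ be the equation $f_s(\vec t\,)=1$, and put
\[
(\phi\cp\psi)^{\sharp}:=\pi_\psi\ra\pi_\phi.
\]
Under any assignment of numerals to the variables, $\pi_\phi$ is true iff $\phi^{\sharp}\in\Gamma_1\cup\Gamma_2$.

The translations of TRANS, CONNEX, DIS, N and A are quantifier-free and true for all values, so $\Gamma_0$ proves them. For DIS, this is because each $\Gamma_i$ with $i=1,2$ contains a disjunct of each of its disjunctions. For A, it is because both theories agree with truth on quantifier-free sentences. The translations of T and W follow from $\neg\pi_\bot$ and $\phi^{\sharp}\ra\pi_\phi$. The latter formula is equivalent to $\neg(\phi^{\sharp}\wedge\neg\pi_\phi)$. All its numerical instances lie in $\Gamma_1\cap\Gamma_2$, so by (R2) its universal closure is an axiom of $\Gamma_0$. Finally, if $\Gamma_0\vdash\phi^{\sharp}\ra\psi^{\sharp}$, then $\pi_\phi\ra\pi_\psi$ is true for all values and hence provable. This gives CP.
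\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Both families grow with X, and $\LL{X}\subseteq\PP{X}$ by Lemma~\ref{inclusion}. The entry $\mathsf{G}$ is given by Lemma~\ref{G} and Theorem~\ref{between}. All other lower bounds are in Theorem~\ref{lower}. The upper bounds for the second row are in Theorem~\ref{absolute}, those for the third row are in Theorem~\ref{weak}, and the remaining ones are in Lemma~\ref{easy}.
\end{proof}

\section*{Conclusions}

The constructive treatment of \cite{iPUC} extends conservatively to arithmetic for V, VU and VA, and for none of the other twelve systems. For Lewis's axioms, the whole cost comes from the total order. Indeed, drop CONNEX and replace DIS by its consequence $(\chi\cp\phi)\wedge(\chi\cp\psi)\ra(\chi\cp(\phi\vee\psi))$. The first translation of Lemma~\ref{easy} then makes all fifteen systems conservative over $\HA$.

Lewis's axioms never restore the classical absurd rule in full. The Kripke model with the standard model below a model of $\PA+\neg\mathrm{Con}(\PA)$ satisfies $\HA$ \cite[Chapter V]{Troelstra} and $\LIN$, but it refutes $\LPO$. The laws of the intuitionistic PUC models do restore the rule for arithmetic, both under C and under T together with U.

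We have located $\mathsf{G}$ strictly between two known theories, but we have not found a natural axiomatization of it in the language of arithmetic. Stalnaker's assumption and formulas with label variables are also left for further research.

\end{document}
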